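# Stable Memoryless Fusion Rules for Multi-Rate Distributed Kalman Filtering: A Converse to Covariance Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which fusion rules keep a distributed Kalman filter stable on every collectively detectable network with uniformly bounded, invertible dynamics and nondegenerate noise. A rule is an arbitrary memoryless map from $k$ estimate–covariance pairs in $\mathbb R^d$ to one pair; it may be nonlinear or discontinuous. Stability means an initialization-free covariance bound together with exponential input-to-state stability of the error. For $k<d$, a rule is stable if and only if it encloses the intersection of the input confidence ellipsoids at every level and retains information in every direction in which some input has it. Necessity rests on an exact two-step construction and concerns networks that may exchange only at every second sample. For pairwise fusion in dimension at least three, every stable rule therefore reports a covariance no smaller than a covariance-intersection bound. Inverse covariance intersection and largest-ellipsoid fusion can diverge exponentially while reporting bounded covariances, even when every node observes the whole state and all noise statistics are correct. Sufficiency holds for all $k$ and $d$, and covers unscented filters with small linearization discrepancies.

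**Keywords:** Kalman filtering; distributed filtering; sensor fusion; covariance intersection; multi-rate systems; converse theorems

## 1. Introduction

In a sensor network without a fusion center, each node repeatedly merges its own estimate and covariance with those of its neighbours. The correlations between the estimates are unknown. Covariance intersection (CI) deals with this by averaging information matrices (Julier and Uhlmann, 1997), and filters built on it are stable under collective observability conditions (Battistelli and Chisci, 2014; He et al., 2018; Wang and Ren, 2018). CI is also pessimistic, which has prompted tighter rules. Among them are largest-ellipsoid fusion and ellipsoidal intersection (Benaskeur, 2002; Sijs and Lazar, 2012; Noack et al., 2016), and inverse covariance intersection (ICI), which is consistent under structural hypotheses on the correlation (Noack et al., 2017a,b).

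The existing case for CI against such rules is static. Among linear rules that never understate the error, whatever the correlation, CI is optimal for two inputs (Chen et al., 2002; Reinhardt et al., 2015; Trumpf et al., 2025). These results take conservativeness as a requirement. However, the errors in a network of Kalman filters are not arbitrarily correlated (Cros et al., 2024), and a filter that understates its error need not be unstable. The static theory thus leaves open whether a rule tighter than CI could enjoy the same stability guarantee.

The work of Abooshahab and Hovd (2026) brings this question into focus. For a multi-rate distributed unscented Kalman filter (UKF), they derive covariance and error bounds for CI fusion. In their simulations two neighbouring schemes diverge: one changes only the fused mean, and the other averages covariances (Li et al., 2016). One of their aims is to separate the fusion mechanisms that admit such guarantees from those that do not. They do this one scheme at a time.

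This paper settles the question for all memoryless rules with fewer inputs than state dimensions. The contributions are threefold. First, two inequalities on a single application of a rule are shown to be necessary and sufficient for stability on every collectively detectable network (Theorem 1). Second, for linear rules the static overconfidence ratio is shown to be the exact worst-case rate of divergence (Theorem 2). Conservativeness is therefore forced by mean-square stability. Third, all stable pairwise rules in dimension at least three are described in terms of CI (Corollary 2).

The new part is necessity, for which we know of no earlier general result. The sufficiency proof extends the arguments of Battistelli and Chisci (2014) and Abooshahab and Hovd (2026) to general rules. Enclosing an intersection of ellipsoids is a classical device of set-membership estimation (Schweppe, 1968; Kahan, 1968).

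Section 2 formulates the problem, Section 3 describes the filter, and Section 4 defines detectability and stability. Section 5 states the results, Section 6 applies them to standard rules, Section 7 gives a time-invariant example, and Section 8 concludes. The proofs of the results of Section 5 are in Appendix A.

***Mathematical Notation:*** The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $\preceq$, $\prec$ denote the semidefinite order and its strict form. For a covariance $P\succ0$ we write $|e|_P=(e^{\mathsf T}P^{-1}e)^{1/2}$. The state dimension is $d$.

## 2. Problem Formulation

Finitely many nodes $l$ observe a process on a common base grid $n=0,1,\dots$ In the linear case,

$$
x_{n+1}=F_nx_n+w_n,\qquad y_{l,n}=H_{l,n}x_n+v_{l,n}, \tag{1}
$$

with nominal noise covariances $Q_n$ and $R_{l,n}$. A node without a sample at tick $n$ has $H_{l,n}=0$.

A **fusion rule** with $k\ge2$ inputs is any map

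$$
\mathcal R:\ (\psi_j,P_j)_{j=1}^k\ \longmapsto\ (\hat x,P),
$$

where all means lie in $\mathbb R^d$ and all covariances are positive definite. No regularity is assumed, except measurability when expectations are taken.

The rule is **shift-equivariant** if adding one vector to every $\psi_j$ adds it to $\hat x$ and leaves $P$ unchanged. It is **linear** if $\hat x=\sum_jW_j\psi_j$ with $\sum_jW_j=I$, where $P$ and the $W_j$ depend only on $P_1,\dots,P_k$. A linear rule is **conservative** if $e=\sum_jW_je_j$ satisfies $\mathsf E\,ee^{\mathsf T}\preceq P$ whenever $\mathsf E\,e_je_j^{\mathsf T}\preceq P_j$ for all $j$.

For a probability vector $c$, CI returns

$$
\bar P_c=\Big(\sum_jc_jP_j^{-1}\Big)^{-1},\qquad \bar x_c=\bar P_c\sum_jc_jP_j^{-1}\psi_j .
$$

The vector $\bar x_c$ is called the information mean. Completing the square gives

$$
\sum_jc_j|x-\psi_j|_{P_j}^2=|x-\bar x_c|_{\bar P_c}^2+\delta_c\quad\text{for all }x, \tag{2}
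$$

with a constant $\delta_c\ge0$.

## 3. Multi-Rate Distributed Filtering With a General Rule

### 3.1 The filter

At tick $n$, node $l$ has an ordered list $\mathcal N_{l,n}$. The list consists either of $l$ alone or of $k$ nodes including $l$. Links may thus be directed, time-varying and slower than the sensors.

> **Algorithm 1.** Node $l$ starts from $(\hat x_{l,0},P_{l,0})$. At each tick $n\ge1$:
>
> Step 1: Predict, obtaining the covariance $P^-_{l,n}$.
>
> Step 2: Assimilate the local sample, if any, obtaining $(\psi_{l,n},P^+_{l,n})$.
>
> Step 3: If $\mathcal N_{l,n}=(l)$, keep this pair as $(\hat x_{l,n},P_{l,n})$. Otherwise obtain $(\hat x_{l,n},P_{l,n})$ by applying $\mathcal R$ to the pairs $(\psi_{j,n},P^+_{j,n})$, $j\in\mathcal N_{l,n}$.

### 3.2 Local recursions and standing assumptions

Let $e^-$, $e^+$ and $e$ be the errors (state minus estimate) after Steps 1, 2 and 3. With the node index suppressed, the local steps obey

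$$
P^-_n=F_{n-1}P_{n-1}F_{n-1}^{\mathsf T}+Q_{n-1},\qquad (P^+_n)^{-1}=(P^-_n)^{-1}+J_n, \tag{3}
$$

where $J_n=H_n^{\mathsf T}R_n^{-1}H_n$, and

$$
\begin{aligned}
e^-_n&=(F_{n-1}+E_{n-1})e_{n-1}+w_{n-1},\\
e^+_n&=e^-_n-P^+_nH_n^{\mathsf T}R_n^{-1}\big[(H_n+D_n)e^-_n+v_n\big].
\end{aligned} \tag{4}
$$

For model (1) these are the Kalman equations, with $E=D=0$.

They are also the relations adopted for the nonlinear UKF by Abooshahab and Hovd (2026, Section 3.2). There $F$ and $H$ are the node's statistical linearizations, $Q$ and $R$ include the regression residuals, and $E$ and $D$ are the linearization discrepancies. We therefore let every quantity in (3)–(4) depend on the node. A **run** is any realization of Algorithm 1 that satisfies (3)–(4).

**Assumption 1.** There are $L\ge1$, an integer $N\ge1$ and $\beta>0$ such that:

1. At all nodes and ticks, $Q,R\succ0$, and the norms of $F$, $F^{-1}$, $Q$, $Q^{-1}$, $H$ and $R^{-1}$ are at most $L$.
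2. Every $P_{l,0}$ is positive definite.
3. The run is collectively detectable with constants $(N,\beta)$, in the sense of Definition 1.

## 4. Fusion Under Collective Detectability

### 4.1 Detectability and stability notions

A **path into $(l,n)$** is a sequence $\gamma=(j_i,\dots,j_n)$ with $j_n\in\mathcal N_{l,n}$ and $j_t\in\mathcal N_{j_{t+1},t}$ for $i\le t<n$. It carries the sample taken by node $j_i$ at tick $i$. Put

$$
J_\gamma=J_{j_i,i},\qquad \Psi_\gamma=F_{j_{i+1},i}^{-1}\cdots F_{j_n,n-1}^{-1},
$$

with $\Psi_\gamma=I$ if $i=n$.

**Definition 1 (collective detectability).** For every $l$ and $n\ge N$,

$$
\sum_\gamma\Psi_\gamma^{\mathsf T}J_\gamma\Psi_\gamma\succeq\beta I, \tag{5}
$$

where the sum is over the paths into $(l,n)$ that start at a tick $i>n-N$.

Keeping only the paths with $j_{i+1}=\dots=j_n=l$ gives the one-hop condition of Abooshahab and Hovd (2026, Definition 2) with trivial invisible subspace. Condition (5) is therefore weaker. We keep their name for it, although it is a Gramian condition of observability type.

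Write $V_n=\max_l|e_{l,n}|_{P_{l,n}}$ and $\nu_n=\max_l(|w_{l,n-1}|+|v_{l,n}|)$.

**Definition 2 (universal stability).** A rule is **universally stable** if, for every $(L,N,\beta)$, there are $\bar p,C,\eta>0$ and $\rho\in(0,1)$ such that every run satisfying Assumption 1 has the following properties for $n\ge N$.

- **(S1)** $P_{l,n}\preceq\bar pI$ at every node.
- **(S2)** If $\|E\|,\|D\|\le\eta$ throughout, then
$$
\max_l|e_{l,n}|\le C\rho^{\,n-N}V_N+C\sum_{i=N+1}^n\rho^{\,n-i}\nu_i .
$$

Property (S1) has the form of Theorem 3 of Abooshahab and Hovd (2026), and (S2) is a pathwise form of their Theorem 4.

### 4.2 Two properties of a rule

**Definition 3.** The **overconfidence ratio** $\Gamma\in[0,\infty]$ of a rule is the least constant such that

$$
|x-\hat x|_P\le\Gamma\,\max_j|x-\psi_j|_{P_j} \tag{6}
$$

for all inputs and all $x\in\mathbb R^d$. The rule is **enclosing** if $\Gamma\le1$.

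The rule is **retaining** if, for all $\epsilon,B>0$, there is $\delta>0$ with the following property. For every input with $P_1^{-1},\dots,P_k^{-1}\preceq BI$ and every unit vector $u$,

$$
\max_j|u|_{P_j}\ge\epsilon\quad\Longrightarrow\quad|u|_P\ge\delta . \tag{7}
$$

Enclosure says that, at every radius, the output confidence ellipsoid contains the intersection of the input ellipsoids. Retention says that a direction known to one input remains known, to some degree, after fusion.

### 4.3 Test networks

A **test network** has $k$ nodes and a linear model (1) with the following properties.

- The state is a random walk, $F_n=I$.
- The sensors are $H_{l,n}=J_{l,n}^{1/2}$ with $R_{l,n}=I$.
- All $Q_n$ and $J_{l,n}$ lie in a compact set of positive definite matrices.
- All nodes start from the same pair.
- At even ticks every node fuses the list $(1,\dots,k)$. At odd ticks there is no exchange.

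Every node observes the whole state at every tick. Assumption 1 therefore holds with $N=1$, and each node would be exponentially stable if it never communicated.

## 5. Stability Analysis

### 5.1 The characterization

**Theorem 1.** *Let $k<d$. A fusion rule is universally stable if and only if it is enclosing and retaining. More precisely:*

*(i) For any $k$ and $d$, an enclosing and retaining rule is universally stable. This remains true if the nodes draw their rules from a finite family of such rules, with possibly different numbers of inputs. If, in addition to the hypotheses of (S2), the initial covariances are deterministic and the initial errors and noises have bounded second moments, then the errors are exponentially bounded in mean square.*

*(ii) For any $k$ and $d$, a rule that is not retaining violates (S1), already on linear models.*

*(iii) If $k<d$ and the rule is not enclosing, then some test network of period two has a noise-free run in which the error equals one fixed nonzero vector at every even tick.*

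In (iii) the network locks onto a wrong estimate although it receives exact full-state measurements forever. Enclosure is thus necessary even for convergence without any rate or uniformity.

### 5.2 Exponential divergence

For structured rules the failure is stronger.

**Theorem 2.** *Let $k<d$.*

*(i) Let the rule be linear and let $1<\lambda<\Gamma$. There is a test network of period two on which the reported covariances are periodic and, for some $a>0$,*

$$
\mathsf E|e_{l,2m}|^2\ge a\lambda^{2m}\qquad\text{for all }l,m .
$$

*Here the common initial error and the noises are independent, centred and Gaussian, with exactly the covariances used by the filter. Conversely, if $\Gamma\ge1$, every noise-free linear run has $V_n\le\Gamma V_{n-1}$ at ticks with an exchange and $V_n\le V_{n-1}$ at all other ticks.*

*(ii) Let the rule be shift-equivariant, but not necessarily linear. Suppose that, for one input and one vector $u$,*

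$$
|u|_P>\max_j|u|_{P_j}. \tag{8}
$$

*Then some test network has a noise-free run with bounded covariances and exponentially growing error.*

**Corollary 1 (stability forces conservativeness).** *Let $k<d$. A retaining linear rule keeps the mean-square error bounded on every linear network satisfying Assumption 1, for initial errors and noises with bounded second moments, if and only if it is conservative. The "only if" part does not need retention.*

### 5.3 The place of covariance intersection

**Corollary 2.** *(i) Let $k=2$ and $d\ge3$. A rule is universally stable if and only if it is retaining and, for every input, some probability vector $c$ satisfies*

$$
\begin{bmatrix}P-\bar P_c&\hat x-\bar x_c\\ (\hat x-\bar x_c)^{\mathsf T}&\delta_c\end{bmatrix}\succeq0 . \tag{9}
$$

*In particular, $P\succeq\bar P_c$. If a universally stable rule reports a CI covariance at an input with $P_1-P_2$ indefinite, then its mean there is the corresponding information mean.*

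*(ii) For $k=2$, condition (8) holds for some $u$ exactly when $P\succeq\bar P_c$ fails for every $c$.*

*(iii) For any $k<d$, a universally stable rule satisfies $P\succeq\bar P_c/(2\ln(2k^2))$ at every input, for some $c$ depending on the input.*

Hence, in dimension at least three, a shift-equivariant pairwise rule that undercuts CI at a single input diverges on some network. A consistency check on the means does not prevent this.

**Remark 1 (scope).**

*(a) Messages and memory.* The rule sees only the current means and covariances. Methods that transmit or store more, such as split CI and its extensions (Cros et al., 2024), are not covered.

*(b) Schedules.* Test networks take two samples per exchange. The idle tick can be removed from the noise-free counterexamples if the rule returns identical inputs unchanged. Arrange $k^2$ nodes in a square, give row $j$ the sensors of node $j$, and fuse along rows at odd ticks and along columns at even ticks. Necessity is not claimed for the smaller class of fixed graphs with an exchange at every tick.

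*(c) Dimension.* For $k\ge d$ we do not decide whether enclosure is necessary in dimension $d$ itself. Suppose, however, that the rule is defined in all dimensions, and that appending the same uncorrelated coordinates to all inputs leaves the output marginal on the old coordinates unchanged. Then a failure of enclosure in dimension $d$ gives the conclusion of Theorem 1(iii) in dimension $d+2$, for every $k$ (Appendix A.4).

*(d) Weaker notions of stability.* Part (ii) of Theorem 1 does not exclude covariance bounds that depend on the initialization. For nonlinear rules, enclosure is not necessary for mean-square boundedness alone. Adding a bias of $P$-norm one to the CI mean only adds a constant to recursion (12) below.

## 6. Comparison of the Rules

Table 1 applies the results with $k=2$, $d\ge3$ and fixed weights $c_1,c_2>0$. All six rules are linear.

**Table 1.** Standard pairwise rules.

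| Rule | Reported information $P^{-1}$ | Enclosing | Retaining |
|---|---|---|---|
| CI, information mean | $c_1P_1^{-1}+c_2P_2^{-1}$ | yes | yes |
| Diffusion mean $\sum_jc_j\psi_j$ | $c_1P_1^{-1}+c_2P_2^{-1}$ | no, $\Gamma=\infty$ | yes |
| Covariance averaging, mean $\sum_jc_j\psi_j$ | $(c_1P_1+c_2P_2)^{-1}$ | yes | no |
| Fusion as if independent | $P_1^{-1}+P_2^{-1}$ | no, $\Gamma\ge\sqrt2$ | yes |
| ICI | $P_1^{-1}+P_2^{-1}-(c_1P_1+c_2P_2)^{-1}$ | no, $\Gamma\ge\sqrt2$ | yes |
| Largest ellipsoid | entrywise maximum in a basis diagonalizing both | no, $\Gamma\ge\sqrt2$ | yes |

CI is enclosing by (2). Covariance averaging is enclosing because $(e,P)\mapsto e^{\mathsf T}P^{-1}e$ is jointly convex.

Every rule marked as retaining has $P^{-1}\succeq\min(c_1,c_2)P_j^{-1}$ for both $j$. For ICI this follows from $(c_1P_1+c_2P_2)^{-1}\preceq c_1P_1^{-1}+c_2P_2^{-1}$.

For the negative entries, first take $P_1=I$ and $P_2=tI$ with $t\to\infty$. Covariance averaging then violates (7). With $\psi_1=x$ and $|x-\psi_2|_{P_2}=1$, the diffusion mean has $|x-\hat x|_P\ge c_2\sqrt{c_1t}$.

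For the last three rules take $\psi_1=\psi_2=0$, $x=(1,1,0,\dots,0)$ and

$$
P_1=\operatorname{diag}(1,t,1,\dots,1),\qquad P_2=\operatorname{diag}(t,1,1,\dots,1).
$$

As $t\to\infty$, $|x|_{P_j}^2\to1$ while $|x|_P^2\to2$.

By Theorem 2(i), each of the four non-enclosing rules diverges exponentially on some test network. The two schemes discussed in the Introduction, the diffusion mean and covariance averaging, each violate exactly one of the two conditions.

## 7. A Time-Invariant Example

Test networks have time-varying noise covariances. The following example shows the same failure for a stable time-invariant plant. Its $F$ and $Q$ are singular, so it lies outside Assumption 1 and is verified directly.

The state is $(z,z',s)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, with

$$
z_{n+1}=w_n\sim\mathcal N(0,I),\qquad z'_{n+1}=z_n,\qquad s_{n+1}=\tfrac23(z'_{1,n}+z'_{2,n}).
$$

At even ticks, node $j\in\{1,2\}$ measures $y_j=z_j-s+v_j$ with independent noise of variance $1/45$. At odd ticks the nodes fuse. The state is a finite moving average of white noise, so even the estimate zero has bounded mean-square error.

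At an even tick, let the common prediction have mean $(0,0,\hat s)$ and covariance $\operatorname{diag}(I,I,p)$. Put $t=p+1/45$ and $\pi=t/(1+t)$. Node $j$ estimates $z_j$ by $(y_j+\hat s)/(1+t)$, with variance $\pi$.

One tick later both covariances are diagonal. They differ only in the $z'$ block, where they equal $\operatorname{diag}(\pi,1)$ and $\operatorname{diag}(1,\pi)$. In each of these two coordinates, let the rule report variance $\sigma$ and give weight $\omega$ to the informed node. The next prediction then has the same form as before, with

$$
t_{\rm new}=\frac1{45}+\frac89\sigma,\qquad
\hat s_{\rm new}=\mu\Big(\hat s+\frac{y_1+y_2}2\Big),\qquad
\mu=\frac{4\omega}{3(1+t)} .
$$

**Table 2.** The example, with equal weights for ICI and CI.

| Rule | $\sigma$ | $\omega$ | Multiplier $\mu$ |
|---|---|---|---|
| Largest ellipsoid | $\pi$ | $1$ | tends to $6/5$ |
| ICI | $\pi(1+\pi)/(1+\pi^2)$ | $1/(1+\pi^2)$ | $\liminf\mu\ge40/37$ |
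| CI | $2\pi/(1+\pi)$ | $1/(1+\pi)$ | tends to about $0.71$ |

In the first and third rows the map $t\mapsto t_{\rm new}$ is increasing, concave, bounded and positive at zero. Hence $t$ converges to its fixed point, which is $1/9$ and $(37+\sqrt{1729})/180$ respectively.

For ICI, $\sigma\le\pi/(1-\pi)=t$, so $\limsup t\le1/5$ and $\limsup\pi\le1/6$. This gives $\liminf\mu\ge\frac43\cdot\frac{36}{37}\cdot\frac56=\frac{40}{37}$.

Under the first two rules, each measurement noise is therefore amplified geometrically. The mean-square error diverges for every initial $p>0$, while the reported variances stay bounded.

## 8. Conclusion

For memoryless rules with fewer inputs than state dimensions, universal stability under collective detectability is equivalent to enclosure and retention. The reason is that two ordinary Kalman steps can reproduce an input on which a rule is overconfident, with arbitrarily little damping of the error. The overconfidence can then be exploited at every exchange. Within this class, a pairwise rule can improve on CI only by giving up the guarantee on some networks. The exact conditions for $k\ge d$, and for fixed graphs with an exchange at every tick, are not determined here.

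## Appendix A. Proofs of the Theorems

### A.1 The steering lemma

For a linear model with $F=I$ and no noise, equations (3)–(4) act on a covariance–error pair in two ways.

- Prediction replaces $(P,e)$ by $(P+Q,e)$.
- The update with $J=P'^{-1}-P^{-1}$ replaces $(P,e)$ by $(P',P'P^{-1}e)$. Any $P'$ with $0\prec P'\prec P$ can be reached.

The updates may differ between nodes. The difficulty is that $Q$ must be the same for all of them.

**Lemma 1 (steering).** *Let $P,P_1,\dots,P_k\succ0$ and let $e,e_1,\dots,e_k$ satisfy $\max_j|e_j|_{P_j}<|e|_P$. Put $\xi_j=P_j^{-1}e_j$. Suppose that the $\xi_j$ span a proper subspace $S$ of $\mathbb R^d$, and that some $g$ has $g^{\mathsf T}\xi_j>0$ for all $j$.*

*Then there are positive definite $Q_0,Q_1$ and $J_{j,1},J_{j,2}$ such that two noise-free local steps with $F=I$ take $(P,e)$ exactly to $(P_j,e_j)$ at node $j$. For all $(e,e_1,\dots,e_k)$ in a neighbourhood of the given vectors, the same can be done with matrices from one compact set of positive definite matrices.*

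*Proof.* It suffices to find a vector $\zeta$, symmetric matrices $Z$ and $X_j$, and $Q_1\succ0$ such that

$$
P\prec Z,\qquad 0\prec X_j\prec Z,\qquad P_j\prec X_j+Q_1, \tag{10}
$$

$$
Z\zeta=e,\qquad X_j(\zeta-\xi_j)=Q_1\xi_j . \tag{11}
$$

Indeed, put

$$
Q_0=Z-P,\qquad J_{j,1}=X_j^{-1}-Z^{-1},\qquad J_{j,2}=P_j^{-1}-(X_j+Q_1)^{-1}.
$$

These matrices are positive definite by (10). By (11), $X_j\zeta=(X_j+Q_1)\xi_j$. Node $j$ therefore passes through

$$
(P,e)\to(Z,Z\zeta)\to(X_j,X_j\zeta)\to\big(X_j+Q_1,(X_j+Q_1)\xi_j\big)\to(P_j,e_j).
$$

The construction uses Finsler's lemma: if $B\succeq0$ and a symmetric $A$ is positive definite on $\ker B$, then $A+\tau B\succ0$ for all large $\tau$.

*Choice of $\zeta$.* Let $\alpha=\max_j|e_j|_{P_j}^2$. For $\theta<1$ close to $1$, the vector $\zeta=\theta P^{-1}e$ satisfies

$$
\zeta^{\mathsf T}e>\max\{\alpha,\ \zeta^{\mathsf T}P\zeta\}.
$$

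This is an open condition, so we may perturb $\zeta$ to lie outside $S$. Fix $\kappa>1$ with $\kappa\alpha<\zeta^{\mathsf T}e$, and a vector $b\perp S$ with $b^{\mathsf T}\zeta=1$.

*Choice of $X_j$ and $Q_1$.* Put

$$
r_j=\zeta-\xi_j,\qquad T_j=I-r_jb^{\mathsf T},\qquad Y_j=\kappa T_j^{\mathsf T}P_jT_j .
$$

Since $b^{\mathsf T}r_j=1$, the matrix $T_j$ projects onto $b^\perp$ along $r_j$, and $T_j\zeta=\xi_j$. Hence $Y_j\succeq0$ has kernel $\operatorname{span}r_j$, and

$$
\zeta^{\mathsf T}Y_j\zeta=\kappa|e_j|_{P_j}^2<\zeta^{\mathsf T}e .
$$

On $b^\perp$ the quadratic form of $Y_j-P_j$ equals that of $(\kappa-1)P_j$. Finsler's lemma thus gives $\tau>0$ with $Y_j+\tau bb^{\mathsf T}\succ P_j$ for all $j$.

For $\epsilon>0$ define

$$
Q_1=\tau(b+\epsilon g)(b+\epsilon g)^{\mathsf T}+\epsilon^2I,\qquad
q_j=Q_1\xi_j,\qquad
X_j=Y_j+\frac{q_jq_j^{\mathsf T}}{r_j^{\mathsf T}q_j}.
$$

Because $b^{\mathsf T}\xi_j=0$,

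$$
q_j=\epsilon\tau(g^{\mathsf T}\xi_j)\,b+O(\epsilon^2),\qquad
r_j^{\mathsf T}q_j=\epsilon\tau\,g^{\mathsf T}\xi_j+O(\epsilon^2).
$$

For small $\epsilon$ the denominator is therefore positive, and the rank-one term in $X_j$ is $O(\epsilon)$. That term is positive on $r_j$, so $X_j\succ0$. Also $X_jr_j=q_j$, which is the second equation of (11).

As $\epsilon\to0$, we have $X_j\to Y_j$ and $Q_1\to\tau bb^{\mathsf T}$. Fix $\epsilon$ so small that $X_j+Q_1\succ P_j$ and $\zeta^{\mathsf T}X_j\zeta<\zeta^{\mathsf T}e$ for all $j$.

*Choice of $Z$.* Let $\Pi$ be the orthogonal projector onto $\zeta^\perp$, and put

$$
Z=\frac{ee^{\mathsf T}}{\zeta^{\mathsf T}e}+\tau'\Pi .
$$

Then $Z\zeta=e$. Moreover, $\zeta^{\mathsf T}Z\zeta=\zeta^{\mathsf T}e$ exceeds $\zeta^{\mathsf T}P\zeta$ and every $\zeta^{\mathsf T}X_j\zeta$. For large $\tau'$, Finsler's lemma gives $Z\succ P$ and $Z\succ X_j$. This establishes (10)–(11).

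*Perturbations.* Keep $\zeta$ and $Q_1$ fixed, and perturb $e,e_1,\dots,e_k$ slightly. Each equation in (11) has the form $Ar=q$, with $r$ bounded away from zero, and now has a small residual $s=q-Ar$. It is restored by adding to $A$ the small symmetric matrix

$$
\frac{sr^{\mathsf T}+rs^{\mathsf T}}{|r|^2}-\frac{(r^{\mathsf T}s)\,rr^{\mathsf T}}{|r|^4}.
$$

The strict inequalities (10) persist, and all matrices depend continuously on the perturbation. ∎

### A.2 Proof of Theorem 1(i)

For a finite family of rules, let $k$ be the largest number of inputs and take the smallest $\delta$ in (7). A node that does not exchange satisfies (6) with $\Gamma=1$, and (7), trivially.

*Covariance bound.* By (3), $(P^+_{l,n})^{-1}\preceq(L+L^3)I$, so retention applies with $B=L+L^3$.

Suppose that (S1) fails. Then there is a sequence of runs with the same $(L,N,\beta)$, together with nodes $l$, ticks $n\ge N$ and unit vectors $u$, along which $|u|_{P_{l,n}}\to0$. The sum (5) has at most $Nk^N$ terms. In each run, some path $\gamma=(j_i,\dots,j_n)$ therefore satisfies

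$$
(\Psi_\gamma u)^{\mathsf T}J_\gamma(\Psi_\gamma u)\ge\beta/(Nk^N).
$$

Pass to a subsequence on which $n-i$ is constant. Put $\bar u_n=u$ and $\bar u_{t-1}=F_{j_t,t-1}^{-1}\bar u_t$. Then $\bar u_i=\Psi_\gamma u$ and $L^{-N}\le|\bar u_t|\le L^N$.

We construct, backwards in $t$, vectors $u_t=\bar u_t+o(1)$ with $|u_t|_{P^+_{j_t,t}}\to0$. For $t=n$, retention shows that $u_n=u$ works.

Given $u_t$ with $t>i$, let $F,Q,P$ be the matrices of node $j_t$ at tick $t-1$. Put $P^-=FPF^{\mathsf T}+Q$, $h=(P^-)^{-1}u_t$ and $u_{t-1}=PF^{\mathsf T}h$. Then $u_t=Fu_{t-1}+Qh$, and

$$
|u_{t-1}|_P^2+h^{\mathsf T}Qh=|u_t|_{P^-}^2\le|u_t|^2_{P^+_{j_t,t}}\to0 .
$$

Hence $Qh\to0$, so $u_{t-1}=\bar u_{t-1}+o(1)$. In particular, $|u_{t-1}|$ is eventually bounded above and away from zero. Since $|u_{t-1}|_P\to0$ and $j_{t-1}\in\mathcal N_{j_t,t-1}$, retention gives $|u_{t-1}|_{P^+_{j_{t-1},t-1}}\to0$. This completes the induction.

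Finally, $u_i^{\mathsf T}J_\gamma u_i\le|u_i|^2_{P^+_{j_i,i}}\to0$ and $\|J_\gamma\|\le L^3$. Thus $\bar u_i^{\mathsf T}J_\gamma\bar u_i\to0$, contradicting the choice of $\gamma$. This proves (S1).

*Error bound.* Fix a node and a tick $n>N$, and let $(P,e)$ be its pair at tick $n-1$. Put

$$
p^-=L^2\bar p+L,\qquad \rho_0=\Big(1+\frac1{L^3\bar p}\Big)^{-1/2},\qquad \eta'=\eta\sqrt{Lp^-}.
$$

From $FPF^{\mathsf T}\preceq L^3\bar p\,Q$ we obtain $|Fe|_{P^-}\le\rho_0|e|_P$. Since $L^{-1}I\preceq P^-\preceq p^-I$ and $P\preceq p^-I$,

$$
|e^-|_{P^-}\le(\rho_0+\eta')|e|_P+\sqrt L\,|w| .
$$

The update in (4) can be written as

$$
e^+=P^+(P^-)^{-1}e^--P^+H^{\mathsf T}R^{-1}(De^-+v).
$$

The first term has $P^+$-norm at most $|e^-|_{P^-}$, because $P^+\preceq P^-$. Also $J\preceq(P^+)^{-1}$ gives $\|R^{-1/2}H(P^+)^{1/2}\|\le1$, so the second term has $P^+$-norm at most $\sqrt L\,|De^-+v|$. Therefore

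$$
|e^+|_{P^+}\le(1+\eta')|e^-|_{P^-}+\sqrt L\,|v| .
$$

Choose $\eta$ so small that $\eta'\le1$ and $\rho=(1+\eta')(\rho_0+\eta')<1$. Enclosure, evaluated at the true state, gives

$$
V_n\le\rho V_{n-1}+2\sqrt L\,\nu_n . \tag{12}
$$

Iterating (12) and using $|e_{l,n}|\le\sqrt{\bar p}\,V_n$ proves (S2).

*Mean square.* For $n\le N$, (3) and retention bound the covariances inductively in terms of $\max_l\|P_{l,0}\|$. The same one-step estimates then give $V_N\le C_0(V_0+\sum_{i\le N}\nu_i)$ with a deterministic $C_0$. Minkowski's inequality applied to (S2) finishes the proof. ∎

### A.3 Proof of Theorem 1(ii)

If retention fails, there are $\epsilon,B>0$, a sequence of inputs with all $P_j^{-1}\preceq BI$, and unit vectors $u$ such that $\max_j|u|_{P_j}\ge\epsilon$ and $|u|_P\to0$.

For each member of the sequence, take $k$ nodes with $F=I$, $Q=B^{-1}I$, zero state and zero noise. Start node $j$ from mean $2\psi_j$ and covariance $2P_j-Q\succ0$. Use $R=I$ and $H=J^{1/2}$, where

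$$
J_{j,1}=\tfrac12P_j^{-1},\qquad J_{j,2}=I-uu^{\mathsf T},\qquad J_{j,n}=I\quad(n\ge3).
$$

Let all nodes fuse the list $(1,\dots,k)$ at tick 1 and never afterwards.

The constant $L$ can be chosen in terms of $B$ alone. The matrix $\frac12\Omega+I-uu^{\mathsf T}$ is positive definite on the compact set

$$
\{(\Omega,u):\ 0\preceq\Omega\preceq BI,\ |u|=1,\ u^{\mathsf T}\Omega u\ge\epsilon^2\}.
$$

Hence (5) holds with $N=2$ and one $\beta>0$ for the whole sequence.

At tick 1, node $j$ submits exactly $(\psi_j,P_j)$. Consequently $|u|_{P_{l,2}}\le|u|_P\to0$, which contradicts (S1). ∎

### A.4 Proof of Theorem 1(iii)

Fix an input, with output $(\hat x,P)$, for which the open set

$$
U=\{x:\ |x-\hat x|_P>\max_j|x-\psi_j|_{P_j}\}
$$

is nonempty.

The convex hull of the vectors $\xi_j=P_j^{-1}(x-\psi_j)$ contains zero exactly when $x=\bar x_c$ for some $c$. These points form a smooth image of a simplex of dimension $k-1<d$, which is a null set. Choose $x\in U$ outside it. Strict separation gives $g$ with $g^{\mathsf T}\xi_j>0$ for all $j$. Since $k<d$, the $\xi_j$ span a proper subspace.

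Apply Lemma 1 with $e=x-\hat x$ and $e_j=x-\psi_j$, and repeat its matrices with period two. Let the state be constantly $x$, and start all nodes from $(\hat x,P)$.

After two local steps node $j$ holds $(\psi_j,P_j)$. Fusion then returns every node to $(\hat x,P)$. The error at every even tick is $x-\hat x$, which is nonzero because $x\in U$. ∎

For Remark 1(c), take any $x\in U$. Append to all inputs two coordinates with mean zero and covariance $I$, and replace $x$ by $(x,\epsilon,0)$ with $\epsilon>0$. The squared input norms increase by $\epsilon^2$. The output norm does not decrease, since it is at least the norm computed from the marginal on the old coordinates. The violation therefore persists for small $\epsilon$. The vectors $(\xi_j,\epsilon,0)$ satisfy both hypotheses of Lemma 1 for every $k$, and the same periodic run results.

### A.5 Proof of Theorem 2

*(i)* Choose an input and a point $x$ with $|x-\hat x|_P>\lambda\max_j|x-\psi_j|_{P_j}$. As in A.4, take $x$ outside the set of information means. Put $e=x-\hat x$ and $e_j=x-\psi_j$, so that $e=\sum_jW_je_j$.

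Use Lemma 1 to steer $(P,e)$ to $(P_j,\lambda e_j)$, and repeat with period two. The covariances of a linear rule do not depend on the data, so they are periodic. The common error at even ticks satisfies

$$
e_{l,2m+2}=Ge_{l,2m}+(\text{centred noise independent of the past})
$$

for a fixed matrix $G$ with $Ge=\sum_jW_j\lambda e_j=\lambda e$.

The initial error has covariance $P\succeq ee^{\mathsf T}/|e|_P^2$. Hence

$$
\mathsf E\,e_{l,2m}e_{l,2m}^{\mathsf T}\succeq G^mP(G^m)^{\mathsf T}\succeq\lambda^{2m}\,ee^{\mathsf T}/|e|_P^2 .
$$

Taking traces gives the lower bound.

For the converse, noise-free linear local steps do not increase the normalized error, because $P^-\succeq FPF^{\mathsf T}$ and $P^+\preceq P^-$. Fusion is bounded by (6).

*(ii)* Fix $\lambda>1$ with $|u|_P>\lambda\max_j|u|_{P_j}$. Lemma 1 applies to the transfer $(P,u)\to(P_j,\lambda u)$, with $g=u$.

Put $t_m=t_0\lambda^m$. If $t_0$ is large, the perturbation clause provides, for every $m$, a transfer

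$$
(P,\ u-\hat x/t_m)\ \longrightarrow\ (P_j,\ \lambda u-\psi_j/t_m),
$$

with all matrices in one compact set. The local steps are linear in the error, so the same matrices take $(P,t_mu-\hat x)$ to $(P_j,t_{m+1}u-\psi_j)$. Use them at ticks $2m+1$ and $2m+2$.

Let the state be zero, and start all nodes from mean $\hat x-t_0u$ and covariance $P$. By induction, the rule receives $(\psi_j-t_{m+1}u,P_j)$ at tick $2m+2$. By shift-equivariance it returns $(\hat x-t_{m+1}u,P)$. The covariances are bounded, and the error at tick $2m$ is $t_0\lambda^mu-\hat x$. ∎

### A.6 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We recall the standard link between conservativeness and sums of ellipsoids. A linear rule is enclosing exactly when $|\sum_jW_je_j|_P\le1$ for all $e_j$ with $|e_j|_{P_j}\le1$. In terms of support functions, this says

$$
\sum_j|P_j^{1/2}W_j^{\mathsf T}u|\le|P^{1/2}u|\qquad\text{for all }u .
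$$

The left side is also the largest root-mean-square value of $u^{\mathsf T}\sum_jW_je_j$ subject to $\mathsf E\,e_je_j^{\mathsf T}\preceq P_j$. Minkowski's inequality gives the upper bound, and the maximizing vectors multiplied by one common random sign attain it. Enclosure and conservativeness therefore coincide for linear rules. Theorems 1(i) and 2(i) now give the claim. ∎

*Proof of Corollary 2.* We use the lemma of Yuan (1990). For symmetric $A_1,A_2$, it states that $\max_jz^{\mathsf T}A_jz\ge0$ for all $z$ if and only if some convex combination of $A_1$ and $A_2$ is positive semidefinite.

*(i)* Apply the lemma to the forms

$$
(x,t)\mapsto|x-t\psi_j|_{P_j}^2-|x-t\hat x|_P^2 .
$$

Enclosure at a given input says that their maximum is nonnegative for $t=1$. By scaling and continuity, this extends to all $t$. By (2), enclosure at that input is therefore equivalent to the existence of $c$ with

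$$
|x-\hat x|_P^2\le|x-\bar x_c|_{\bar P_c}^2+\delta_c\qquad\text{for all }x .
$$

Taking convex conjugates turns this into the equivalent inequality

$$
u^{\mathsf T}(P-\bar P_c)u+2u^{\mathsf T}(\hat x-\bar x_c)+\delta_c\ge0\qquad\text{for all }u,
$$

which is (9). Theorem 1 gives the first assertion.

If $P=\bar P_{c'}$, then $P\succeq\bar P_c$ implies $(c_1-c_1')(P_1^{-1}-P_2^{-1})\succeq0$. When $P_1-P_2$ is indefinite, so is $P_1^{-1}-P_2^{-1}$, and hence $c=c'$. The upper left block of (9) then vanishes, which forces $\hat x=\bar x_c$.

*(ii)* Apply Yuan's lemma to $A_j=P_j^{-1}-P^{-1}$.

*(iii)* The rule is enclosing by Theorem 1. Letting $x\to\infty$ along $u$ in (6) gives $|u|_P\le\max_j|u|_{P_j}$.

Nemirovski et al. (1999) proved the following. If $A_1,\dots,A_k\succeq0$ have a positive definite sum, then the semidefinite relaxation of $\max\{u^{\mathsf T}Au:\ u^{\mathsf T}A_ju\le1\ \forall j\}$ has value at most $2\ln(2k^2)$ times the true maximum.

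Take $A=P^{-1}$ and $A_j=P_j^{-1}$, so that the true maximum is at most $1$. The relaxation and its dual are strictly feasible. Duality thus gives $\lambda_j\ge0$ with $P^{-1}\preceq\sum_j\lambda_jP_j^{-1}$ and $\sum_j\lambda_j\le2\ln(2k^2)$. Normalizing the $\lambda_j$ gives $c$. ∎
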